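# A Sard Theorem along Curves and Multiplier Formulas for Value Functions without Definability

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lagrange multipliers of a nonconvex parametric program give only an upper estimate for the subdifferential of its value function. We show that for sufficiently smooth data the excess cannot be seen along curves. Suppose that a program in $m$ variables has data of class $C^m$. Then along any curve of parameters, at almost every time at which the curve and the optimal value are differentiable, every multiplier at every solution gives the exact derivative of the optimal value. No constraint qualification, convexity or definability is needed. Under a growth condition and the Mangasarian-Fromovitz condition at the solutions, class $C^k$ with $k=\max\{1,m-p-1\}$ suffices, where $p$ is the number of equality constraints. The multiplier estimate is then a conservative field, and for $m-p\ge3$ this order cannot be lowered. The formula extends to a class of nonsmooth data which contains all $C^\infty$ functions and all locally Lipschitz semialgebraic functions. This class is closed under composition and under minimization and maximization over compact semialgebraic sets. The proofs rest on a Sard theorem in which the parameter moves along a nonsmooth curve.

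**Keywords** value function · Lagrange multiplier · envelope theorem · Sard theorem · conservative field · nonsmooth analysis

**Mathematics Subject Classification (2020)** 90C31 · 90C30 · 49J52 · 58K05

## 1 Introduction

This paper is concerned with the parametric problem

$$P(a)\qquad \min\ f(x,a)\qquad\text{s.t. } x\in\mathcal C(a),$$

where $a\in\mathbb R^n$ and

$$\mathcal C(a)=\{x\in\mathcal X: h_i(x,a)=0\ (i=1,\dots,p),\ g_j(x,a)\le0\ (j=1,\dots,q)\}.$$

The functions $f,h_i,g_j$ are locally Lipschitz on $\mathbb R^m\times\mathbb R^n$ and $\mathcal X\subset\mathbb R^m$ is closed. We write $V(a)$ for the optimal value and $\mathcal S(a)$ for the solution set.

For $x\in\mathcal C(a)$ and $\mu_0\in\{0,1\}$, let $M^{\mu_0}(x,a)$ be the set of all $\gamma\in\mathbb R^n$ such that

$$(0,\gamma)\in\mu_0\partial f(x,a)+\sum_{i=1}^p\partial(\lambda_ih_i)(x,a)+\sum_{j=1}^q\mu_j\partial g_j(x,a)+\mathcal N_{\mathcal X}(x)\times\{0\}\tag{1.1}$$

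for some $(\lambda,\mu)\in\mathbb R^p\times\mathbb R^q_+$ with $\mu_jg_j(x,a)=0$ for all $j$. Put

$$D^{\mu_0}(a)=\bigcup_{x\in\mathcal S(a)}M^{\mu_0}(x,a).$$

For smooth data, $D^1(a)$ consists of the gradients $\nabla_aL$ of the Lagrangian $L=f+\lambda^Th+\mu^Tg$, taken over all solutions and all Karush-Kuhn-Tucker (KKT) multipliers.

Since the work of Gauvin and Dubeau [9] and Rockafellar [15], the basic result of sensitivity analysis has been the pair of estimates

$$\partial V(a)\subset D^1(a),\qquad\partial^\infty V(a)\subset D^0(a),\tag{1.2}$$

which hold under a growth condition and a constraint qualification. The inclusions can be strict, and several authors have tightened them by discarding multipliers. Rockafellar [16] used second-order conditions. Ye and Zhang [21] kept only the quasinormal multipliers, which come from the enhanced Fritz John condition of Bertsekas and Ozdaglar [2].

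An excess may remain. Consider

$$\min\ x_2\qquad\text{s.t. } x_2\ge0,\quad x_2\ge a_1+x_1^3,\quad x_1^2\le1,$$

with $a\in\mathbb R^2$. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds and $V(a)=0$ for $a_1<1$. Yet $D^1(a)=[0,1]\times\{0\}$ on the whole line $a_1=0$, and all the multipliers involved are quasinormal.

In this example the false sensitivities are orthogonal to the line on which they occur. This suggests asking whether, along every curve $a(\cdot)$,

$$\frac{d}{dt}V(a(t))=\langle\gamma,a'(t)\rangle\qquad\text{for all }\gamma\in D^1(a(t))\text{ and almost all }t.\tag{1.3}$$

If so, no multiplier needs to be discarded in order to compute changes of the optimal value. Any multiplier returned by a solver can be integrated along a path.

For convex programs with a Slater point, such an envelope formula is due to Milgrom and Segal [11]. For nonconvex programs with nonunique multipliers, the results known to us require the data to be definable in an o-minimal structure. Property (1.3) is the chain rule in the definition of a conservative field, introduced by Bolte and Pauwels [5]. Pauwels [14] established it for definable min-max problems and showed that it can fail for more general nonsmooth data. Bolte, Pauwels and Traoré [6] recently established it for definable constrained problems under a qualification of Mangasarian-Fromovitz type. These arguments rely on finite stratifications, which are not available for general $C^\infty$ data.

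The classical Sard theorem does apply to smooth data. It gives results for almost all parameters or almost all values, as in Spingarn and Rockafellar [19] and Barbet, Dambrine, Daniilidis and Rifford [1]. It does not give (1.3), because a curve may lie entirely in the exceptional set. Nor can it be applied after substituting the curve into the problem. The functions $a$ and $V\circ a$ have in general only one derivative, and Whitney [20] showed that the theorem fails at that order.

Our main tool, Theorem 1, is a Sard theorem that needs higher derivatives in $x$ only and allows the parameter to move along an arbitrary curve. It has the following consequences.

- If the data are $C^m$ and $\mathcal X$ is semialgebraic, then (1.3) holds at almost every $t$ at which the two derivatives exist. No constraint qualification or compactness is required (Theorem 3).
- The same holds for nonsmooth data that we call smoothly generated. The class contains all $C^\infty$ functions and all locally Lipschitz semialgebraic functions. It is closed under composition and under partial minimization over compact semialgebraic sets (Proposition 4 and Corollary 3).
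- If $\mathcal X=\mathbb R^m$, a growth condition holds and MFCQ holds at the solutions, then $D^1$ is a conservative field for data of class $C^{\max\{1,m-p-1\}}$. If $m-p\ge3$, one derivative less does not suffice, even with $\partial V$ in place of $D^1$ (Theorems 6 and 7).

To our knowledge (1.3) is new even for $C^\infty$ programs under MFCQ. Our nonsmooth results cover semialgebraic data, but we do not treat arbitrary o-minimal structures as [6, 14] do.

Section 2 collects the background. The Sard theorem is proved in Section 3, and smoothly generated functions are studied in Section 4. Section 5 contains the sensitivity results, and Section 6 determines the order of smoothness that they need.

## 2 Preliminaries

We follow [12, 17]. The symbols $\partial$, $\partial^\infty$ and $\partial^c$ denote the limiting, singular and Clarke subdifferentials. The limiting normal cone, distance function and indicator function of a set $\Omega$ are $\mathcal N_\Omega$, $d_\Omega$ and $\delta_\Omega$. The $s$-dimensional Hausdorff outer measure is $\mathcal H^s$, and *null* means of Lebesgue measure zero. A *curve* is any map defined on an interval. For a vector function $c$, the Jacobian is $\nabla c$.

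If $\psi$ is locally Lipschitz, then $\partial^c\psi=\operatorname{co}\partial\psi$ and $\partial(\lambda\psi)\subset\lambda\partial^c\psi$ for every real $\lambda$. The map $(\lambda,z)\mapsto\partial(\lambda\psi)(z)$ is locally bounded and has a closed graph.

**Definition 1 ([5])** *Let $\psi$ be locally Lipschitz on an open set $O$. A set-valued map $D$ is a conservative field for $\psi$ if it has nonempty values, is locally bounded, has a closed graph over $O$, and satisfies*

$$(\psi\circ a)'(t)=\langle\gamma,a'(t)\rangle\quad\text{for all }\gamma\in D(a(t))\text{ and almost all }t$$

*along every absolutely continuous curve $a$ in $O$. The function $\psi$ is path differentiable if $\partial^c\psi$ is a conservative field for it.*

Let $\Omega=\{(x,a):x\in\mathcal C(a)\}$ and $e=\|h\|_1+\|g^+\|_1$. Some results use the following conditions.

**(G)** For all $\bar a\in\mathbb R^n$ and $\alpha\in\mathbb R$, the sets $\{x\in\mathcal C(a):f(x,a)\le\alpha\}$ are uniformly bounded for $a$ near $\bar a$.

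**(Q)** at $(x,a)\in\Omega$: there is $\kappa>0$ such that $d_\Omega\le\kappa e$ at all points of $\mathcal X\times\mathbb R^n$ near $(x,a)$.

**(N)** at $(x,a)\in\Omega$: if $(\lambda,\mu)$ is as in (1.1) with $\mu_0=0$, for some $\gamma$, then $(\lambda,\mu)=0$.

For smooth data and $\mathcal X=\mathbb R^m$, (N) is MFCQ. Condition (Q) is an error bound for the joint system in $(x,a)$. It follows from (N), and more generally from quasinormality of the joint system in the sense of [2]; see [21, Section 5] and [10].

The next proposition is standard. We include the short argument.

**Proposition 1** *Assume (G). Then $V$ is lower semicontinuous, and $\mathcal S(a)\neq\emptyset$ whenever $V(a)<\infty$.*

*(i) If $V(a)$ is finite and (Q) holds at $(x,a)$ for every $x\in\mathcal S(a)$, then (1.2) holds.*

*(ii) Let $V$ be finite on an open set $O$, and let (N) hold at $(x,a)$ whenever $a\in O$ and $x\in\mathcal S(a)$. Then $V$ is locally Lipschitz on $O$. Over $O$, the map $D^1$ has nonempty values, is locally bounded and has a closed graph.*

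*Proof* Apply [17, Theorems 1.17 and 10.13] to $f+\delta_\Omega$. This gives the first assertions. It also shows that each $\gamma\in\partial V(a)$ satisfies $(0,\gamma)\in\partial f(x,a)+\mathcal N_\Omega(x,a)$ for some $x\in\mathcal S(a)$. The same holds for $\partial^\infty V(a)$ without the term $\partial f$.

Under (Q) we have $d_\Omega\le\kappa e+\delta_{\mathcal X\times\mathbb R^n}$ locally, with equality on $\Omega$. A Fréchet normal to $\Omega$ of norm at most one is a Fréchet subgradient of $d_\Omega$, hence of the right-hand side. Taking limits and using the sum and chain rules gives (i).

Under (N) we have $D^0(a)=\{0\}$. By (i) and [17, Theorem 9.13], $V$ is Lipschitz near $a$ and $\emptyset\ne\partial V(a)\subset D^1(a)$. Now let $a^i\to a\in O$, $x^i\in\mathcal S(a^i)$ and $\gamma^i\in M^1(x^i,a^i)$, with multipliers $(\lambda^i,\mu^i)$. By (G) and continuity of $V$, we may assume that $x^i\to x\in\mathcal S(a)$. The Lipschitz property gives $\|\gamma^i\|\le C(1+\|(\lambda^i,\mu^i)\|)$. If the multipliers were unbounded, dividing (1.1) by their norm and passing to the limit would contradict (N). Hence $\{\gamma^i\}$ is bounded and its limit points lie in $M^1(x,a)$. ■

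We shall need higher derivatives only in the decision variables.

**Definition 2** *Let $\varphi(x,b)$ be defined on an open subset of $\mathbb R^m\times\mathbb R^n$. It is of class $C^0_x$ if it is continuous. For $k\ge1$, it is of class $C^k_x$ if it is $C^1$ in $(x,b)$ and $\nabla_x\varphi$ is of class $C^{k-1}_x$.*

Every $C^k$ function is of class $C^k_x$.

**Proposition 2** *Let $k\ge1$.*

*(i) The class $C^k_x$ is closed under sums, products and division by nonvanishing functions. If $\varphi$ is $C^k_x$ and $\chi(y,b)$ is $C^k_y$, then $\varphi(\chi(y,b),b)$ is $C^k_y$.*

*(ii) Let $F$ be a $C^k_x$ map into $\mathbb R^r$, and let $\nabla_xF$ have rank $r$ at a zero of $F$. Near this point the zero set of $F$ has the form $\{(\chi(y,b),b):(y,b)\in W\}$, where $W\subset\mathbb R^{m-r}\times\mathbb R^n$ is open and $\chi$ is $C^k_y$.*

*Proof* Part (i) follows by induction on $k$ from the rules of differentiation. In (ii), the implicit function theorem gives a $C^1$ map $\chi$. The entries of $\nabla_y\chi$ are rational functions, with nonvanishing denominator, of the entries of $\nabla_xF(\chi(y,b),b)$. By (i), if $\chi$ is $C^l_y$ with $1\le l<k$, then it is $C^{l+1}_y$. ■

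## 3 A Sard theorem along curves

The first lemma adapts the decomposition of A.P. Morse [13] to functions with a parameter. We cut only by hypersurfaces that can be solved for a component of $x$. The parameter therefore remains a free coordinate in every chart.

A *chart of dimension $j$* is a $C^1$ map $\Psi:W\to\mathbb R^m$, where $W\subset\mathbb R^j\times\mathbb R^n$ is open. For $A\subset W$ we write

$$\Psi[A]=\{(\Psi(u,b),b):(u,b)\in A\}.$$

Given $E\subset\mathbb R^m\times\mathbb R^n$ and $z\in E$, a function is *$k$-admissible for $E$ at $z$* if it is $C^k_x$ on an open neighborhood $U$ of $z$ and vanishes on $E\cap U$.

**Lemma 1** *Let $k,m\ge0$ and $E\subset\mathbb R^m\times\mathbb R^n$. Then $E$ is a countable union of sets $\Psi[A]$, where each $\Psi$ is a chart of dimension at most $m$ with the following property. If $(\bar u,\bar b)\in A$ and $\varphi$ is $k$-admissible for $E$ at $(\Psi(\bar u,\bar b),\bar b)$, then*

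$$\varphi(\Psi(u,\bar b),\bar b)=o(\|u-\bar u\|^k)\quad\text{as }u\to\bar u.\tag{3.1}$$

*Proof* We use induction on $m+k$. If $k=0$ or $m=0$, take $\Psi(u,b)=u$ and $A=E$. For $k=0$, (3.1) expresses continuity, and for a chart of dimension zero it is vacuous.

Let $m,k\ge1$. Denote by $E_0$ the set of $z\in E$ such that $\nabla_x\varphi(z)=0$ for every $\varphi$ that is $k$-admissible for $E$ at $z$.

*Step 1.* Apply the induction hypothesis for $(m,k-1)$ to $E_0$, and let $\Psi[A]$ be one of the resulting sets. Let $(\bar u,\bar b)\in A$, and let $\varphi$ be $k$-admissible for $E$ at $\bar z=(\Psi(\bar u,\bar b),\bar b)$, with neighborhood $U$.

Then $\varphi$ is $k$-admissible at every point of $E\cap U$, so $\nabla_x\varphi=0$ on $E_0\cap U$. Thus the components of $\nabla_x\varphi$ are $(k-1)$-admissible for $E_0$ at $\bar z$, and

$$\nabla_x\varphi(\Psi(u,\bar b),\bar b)=o(\|u-\bar u\|^{k-1}).$$

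Since $\varphi(\bar z)=0$ and $\nabla_u\Psi$ is locally bounded, integration over the segment $[\bar u,u]$ gives (3.1).

*Step 2.* At each point of $E\setminus E_0$, some $k$-admissible function has a nonzero gradient in $x$. By Proposition 2(ii), the part of $E$ in a neighborhood of this point is contained in $\chi[W]$, where $W\subset\mathbb R^{m-1}\times\mathbb R^n$ is open and $\chi$ is $C^k_y$. Countably many such neighborhoods cover $E\setminus E_0$.

For each of them, apply the induction hypothesis for $(m-1,k)$ to

$$E'=\{(y,b)\in W:(\chi(y,b),b)\in E\}.$$

If $\Psi'[A]$ is one of the resulting sets, put $\Psi(u,b)=\chi(\Psi'(u,b),b)$ on the open set where this is defined. The sets $\Psi[A]$ lie in $E$ and cover $E\cap\chi[W]$.

If $\varphi$ is $k$-admissible for $E$ at a point of $\Psi[A]$, then $\varphi(\chi(y,b),b)$ is $k$-admissible for $E'$ at the corresponding point, by Proposition 2(i). Hence (3.1) holds. The sets from the two steps together cover $E$. ■

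**Lemma 2** *Let $k\ge1$ and $G\subset\mathbb R^j\times\mathbb R$. Suppose that for every $(\bar u,\bar t)\in G$ and every $\varepsilon>0$,*

$$|t-\bar t|\le\varepsilon\|u-\bar u\|^k\tag{3.2}$$

*for all $(u,t)\in G$ sufficiently close to $(\bar u,\bar t)$. If $s>0$ and $sk\ge j$, then the projection of $G$ onto $\mathbb R$ has $\mathcal H^s$ measure zero.*

*Proof* For each integer $i\ge1$, consider the points of $G$ at which (3.2) holds with $\varepsilon=1$ within distance $1/i$. Divide them into countably many sets of diameter less than $1/i$. It suffices to treat one such set. We may therefore assume that $G\subset Q\times\mathbb R$ for a unit cube $Q$, and that

$$|t-t'|\le\|u-u'\|^k\quad\text{for all }(u,t),(u',t')\in G.\tag{3.3}$$

If $j=0$, then $G$ has at most one point. Let $j\ge1$ and fix $\varepsilon>0$. Let $G_l$ consist of the points of $G$ at which (3.2) holds for all $(u,t)\in G$ with $\|u-\bar u\|\le1/l$. By (3.3), the sets $G_l$ increase to $G$.

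Divide $Q$ into $N^j$ equal cubes of diameter $\sqrt j/N\le1/l$. The part of $G_l$ over each cube projects onto a set of diameter at most $\varepsilon(\sqrt j/N)^k$. The sum of the $s$th powers of these diameters is at most $\varepsilon^sj^{ks/2}$. Letting $N\to\infty$, we see that the projection of $G_l$ has $\mathcal H^s$ measure at most $C\varepsilon^s$, with $C$ independent of $l$ and $\varepsilon$.

As a regular outer measure, $\mathcal H^s$ is continuous along increasing sequences of arbitrary sets [8, 2.1.5]. The same bound therefore holds for $G$, and $\varepsilon$ is arbitrary. ■

**Theorem 1** *Let $c:U\to\mathbb R^\ell$ be of class $C^k_x$, where $k\ge1$ and $U\subset\mathbb R^m\times\mathbb R^n$ is open. Let $b(\cdot)$ be any curve in $\mathbb R^n$, and let $r\in\{0,\dots,m\}$. Denote by $T$ the set of $t$ at which $b$ is differentiable and for which there are $x$ and $\nu\in\mathbb R^\ell$ such that, at the point $(x,b(t))\in U$,*

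$$c=0,\qquad\operatorname{rank}\nabla_xc\ge r,\qquad\nu^T\nabla_xc=0,\qquad\nu^T\nabla_bc\;b'(t)\ne0.\tag{3.4}$$

*Then $\mathcal H^s(T)=0$ for every $s>0$ with $sk\ge m-r$. In particular, $T$ is null if $k\ge m-r$.*

*Proof* *Step 1.* Let $E=\{z\in U:c(z)=0,\ \operatorname{rank}\nabla_xc(z)\ge r\}$. Near each point of $E$ we can solve $r$ of the equations by Proposition 2(ii). Thus $E$ is covered by countably many sets $\chi[W]\subset U$, with $W\subset\mathbb R^{m-r}\times\mathbb R^n$ open and $\chi$ of class $C^k_y$. If $r=0$, we take $\chi(y,b)=y$.

Apply Lemma 1 to $\{(y,b)\in W:(\chi(y,b),b)\in E\}$, and compose the resulting charts with $\chi$. The components of $c(\chi(y,b),b)$ are $k$-admissible for this set. Hence $E$ is a countable union of sets $\Psi[A]$, with charts of dimension $j\le m-r$, for which the $C^1$ map $\Phi(u,b)=c(\Psi(u,b),b)$ vanishes on $A$ and satisfies

$$\Phi(u,\bar b)=o(\|u-\bar u\|^k)\quad\text{as }u\to\bar u,\qquad\text{for each }(\bar u,\bar b)\in A.\tag{3.5}$$

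*Step 2.* Fix one of these sets. Let $G$ consist of the pairs $(u,t)$ such that $b$ is differentiable at $t$, $(u,b(t))\in A$, and (3.4) holds for $x=\Psi(u,b(t))$ and some $\nu$. The set $T$ is the union of the projections of the countably many sets $G$. It remains to verify the hypothesis of Lemma 2.

Fix $(\bar u,\bar t)\in G$ and a corresponding $\nu$. Put $\bar b=b(\bar t)$ and $\bar x=\Psi(\bar u,\bar b)$. Since $\nu^T\nabla_xc(\bar x,\bar b)=0$, the chain rule gives

$$\nu^T\nabla_b\Phi(\bar u,\bar b)=\nu^T\nabla_bc(\bar x,\bar b)=:\zeta^T.$$

By (3.4), $\alpha:=\langle\zeta,b'(\bar t)\rangle\ne0$. As $(u,t)\to(\bar u,\bar t)$ in $G$, continuity of $\nabla_b\Phi$ and differentiability of $b$ at $\bar t$ give

$$\begin{aligned}0=\nu^T\Phi(u,b(t))&=\nu^T\Phi(u,\bar b)+\langle\zeta,b(t)-\bar b\rangle+o(\|b(t)-\bar b\|)\\&=\nu^T\Phi(u,\bar b)+\alpha(t-\bar t)+o(|t-\bar t|).\end{aligned}$$

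Thus $|t-\bar t|\le2|\alpha|^{-1}|\nu^T\Phi(u,\bar b)|$ for all $(u,t)\in G$ near $(\bar u,\bar t)$. Together with (3.5), this is (3.2). ■

For $c(x,b)=\varphi(x)-b$ and $b(t)=t$, Theorem 1 is Morse's theorem that the critical values of a $C^m$ function on $\mathbb R^m$ form a null set. In general, the order of smoothness required depends neither on the number of parameters nor on the curve.

## 4 Smoothly generated functions and sets

In Theorem 1 the variable $x$ is only required to exist. We use this to build a class of objects that is stable under elimination of variables. The construction is modeled on the generating families of symplectic geometry, but it imposes no nondegeneracy condition.

Let $c(u,b)$ be a $C^\infty$ map from an open subset of $\mathbb R^j\times\mathbb R^N$ to $\mathbb R^\ell$, where $j\ge0$. Put

$$\Lambda(c)=\{(b,\zeta):\exists u,\nu\text{ with }c(u,b)=0,\ \nu^T\nabla_uc(u,b)=0,\ \nu^T\nabla_bc(u,b)=\zeta^T\}.$$

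**Definition 3** *Let $\mathcal R\subset\mathbb R^N\times\mathbb R^N$.*

*(a) $\mathcal R$ is generated if it is contained in a countable union of sets $\Lambda(c)$. The dimensions $j$ and $\ell$ may vary with $c$.*

*(b) $\mathcal R$ is orthogonal to curves if, for every curve $b$ in $\mathbb R^N$ and almost every $t$ at which $b$ is differentiable, $\langle\zeta,b'(t)\rangle=0$ whenever $(b(t),\zeta)\in\mathcal R$.*

Subsets and countable unions of generated sets are generated. Three further operations preserve the property.

**Proposition 3** *If $\mathcal R$ is generated, then so are the following sets.*

*(i) (Linear combinations) The set $\operatorname{span}\mathcal R$ of pairs $(b,\sum_{i=1}^l\theta_i\zeta_i)$ with $l\ge1$, $\theta_i\in\mathbb R$ and $(b,\zeta_i)\in\mathcal R$.*

*(ii) (Adding variables) The set $\{((y,b),(0,\zeta)):y\in\mathbb R^d,\ (b,\zeta)\in\mathcal R\}$.*

*(iii) (Eliminating variables) The set $\{(z,\eta):((y,z),(0,\eta))\in\mathcal R\text{ for some }y\}$, for any splitting $b=(y,z)$ of the coordinates.*

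*Proof* For (i), let $(b,\zeta_i)\in\Lambda(c_i)$, with corresponding $u_i$ and $\nu_i$. Use the map

$$c(u_1,\dots,u_l,b)=(c_1(u_1,b),\dots,c_l(u_l,b))\tag{4.1}$$

and the multiplier $(\theta_1\nu_1,\dots,\theta_l\nu_l)$. Only countably many such maps occur. For (ii), regard $c$ as a map independent of $y$. For (iii), take $(u,y)$ in place of $u$. ■

**Theorem 2** *Let $\mathcal R\subset\mathbb R^N\times\mathbb R^N$ be generated.*

*(i) $\mathcal R$ is orthogonal to curves.*

*(ii) For $1\le l\le N$, the points $b$ for which $\{\zeta:(b,\zeta)\in\mathcal R\}$ contains $l$ linearly independent vectors form a set of Hausdorff dimension at most $N-l$.*

*Proof* Part (i) follows by applying Theorem 1 to each map $c$.

Part (ii) follows from the classical Sard theorem. Let $\zeta_1,\dots,\zeta_l$ be independent vectors at $b$. For one of the countably many maps (4.1), all the vectors $(0,\zeta_i)$ lie in the row space of $\nabla c$ at a zero $(u,b)$. Select components $\tilde c$ of $c$ whose gradients form a basis of this row space.

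The zeros of $\tilde c$ at which $\nabla\tilde c$ is surjective form a $C^\infty$ manifold. Its projection onto the $b$-space has rank at most $N-l$ at $(u,b)$, because the image of the tangent space is orthogonal to every $\zeta_i$. By [8, 3.4.3], the image of the set of such points has dimension at most $N-l$. Only countably many manifolds occur. ■

**Definition 4** *A closed set $\mathcal X$ is smoothly generated if $\{(x,\eta):x\in\mathcal X,\ \eta\in\mathcal N_{\mathcal X}(x)\}$ is generated. A locally Lipschitz function $\psi$ on an open set is smoothly generated if the following set is generated:*

$$\mathcal G(\psi)=\{((z,\psi(z)),(\xi,-1)):\xi\in\partial\psi(z)\}.$$

By Proposition 3(i), we may replace $\partial\psi$ by $\partial^c\psi$ in this definition.

**Proposition 4** *(i) Every $C^\infty$ function is smoothly generated.*

*(ii) Every closed semialgebraic set is smoothly generated, by maps $c$ without variables $u$. Every locally Lipschitz semialgebraic function on $\mathbb R^N$ is smoothly generated.*

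*(iii) If $\varphi,F_1,\dots,F_d$ are smoothly generated, then so is $\psi=\varphi(F_1,\dots,F_d)$.*

*Proof* For (i), take $c(z,v)=\psi(z)-v$.

Part (ii) is the argument behind the projection formula of [4]. A closed semialgebraic set has a finite Whitney stratification into $C^\infty$ manifolds [3, Section 9.7]. A Fréchet normal is orthogonal to the stratum through its base point. By Whitney's condition (a), so is a limiting normal.

Cover each stratum by countably many open sets in which it is the zero set of a $C^\infty$ submersion $c$, taking $c=0$ for open strata. The sets $\Lambda(c)$ then cover the graph of the normal cone. For a function, apply this to its epigraph.

For (iii), let $\xi\in\partial\psi(z)$. The chain and sum rules give $\xi=\sum_i\eta_i\xi_i$ with $\eta\in\partial\varphi(F(z))$ and $\xi_i\in\partial^cF_i(z)$. Let $e_i$ be the coordinate vectors of $\mathbb R^d$. At the point $(z,y,v)=(z,F(z),\psi(z))$ we have

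$$(\xi,0,-1)=(0,\eta,-1)+\sum_{i=1}^d\eta_i(\xi_i,-e_i,0).$$

The vectors on the right come from $\mathcal G(\varphi)$ and $\operatorname{span}\mathcal G(F_i)$ by adding variables. Taking linear combinations and eliminating $y$ shows that $\mathcal G(\psi)$ is generated. ■

Thus the class contains finite maxima, norms and eigenvalues of symmetric matrices with $C^\infty$ entries, together with their compositions. Its members need not be definable in any o-minimal structure, even locally.

**Corollary 1** *Every smoothly generated function $\psi$ is path differentiable.*

*Proof* If $z(\cdot)$ is absolutely continuous, then so is $(z,\psi\circ z)$. Apply Theorem 2(i) to this curve and to $\operatorname{span}\mathcal G(\psi)$. ■

## 5 Sensitivity analysis of value functions

We return to $P(a)$ under either of the following hypotheses.

**(H1)** The functions $f,h_i,g_j$ are of class $C^m_x$, and $\mathcal X$ is semialgebraic.

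**(H2)** The functions $f,h_i,g_j$ and the set $\mathcal X$ are smoothly generated.

We collect the multipliers at all feasible points, optimal or not, in the sets

$$\begin{aligned}\mathcal K&=\{((a,f(x,a)),(\gamma,-1)):x\in\mathcal C(a),\ \gamma\in M^1(x,a)\},\\ \mathcal A&=\{(a,\gamma):x\in\mathcal C(a),\ \gamma\in M^0(x,a)\}.\end{aligned}$$

The following is our main sensitivity result. It uses none of the conditions (G), (Q) and (N).

**Theorem 3** *Under (H1) or (H2), the sets $\mathcal K$ and $\mathcal A$ are orthogonal to curves. Under (H2) they are generated. Consequently, under either hypothesis, if $a(\cdot)$ is a curve along which $V$ is finite, then for almost every $t$ at which $a$ and $V\circ a$ are differentiable,*

$$(V\circ a)'(t)=\langle\gamma,a'(t)\rangle\quad\text{for all }\gamma\in D^1(a(t)),\tag{5.1}$$

$$0=\langle\gamma,a'(t)\rangle\quad\text{for all }\gamma\in D^0(a(t)).\tag{5.2}$$

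*Proof* Assume (H1). Let $\gamma\in M^1(x,a)$, and let $J$ be the set of active inequalities. By Proposition 4(ii), the normal vector in (1.1) equals $\nabla\sigma(x)^T\eta$ for some $\eta$, where $\sigma(x)=0$ and $\sigma$ belongs to a fixed countable family of $C^\infty$ maps. Put

$$b=(a,v),\qquad c(x,b)=(f(x,a)-v,\ h(x,a),\ g_J(x,a),\ \sigma(x)),\qquad\nu=(1,\lambda,\mu_J,\eta).$$

At $v=f(x,a)$ we have $c=0$, $\nu^T\nabla_xc=0$ and $\nu^T\nabla_bc=(\gamma^T,-1)$. Only countably many maps $c$ occur. Theorem 1 with $r=0$ and $k=m$ therefore shows that $\mathcal K$ is orthogonal to curves. For $\mathcal A$, omit $v$ and the first component of $c$.

Assume (H2), and let $\psi$ be a constraint function. With $z=(x,a)$, the set

$$\mathcal Z(\psi)=\{(z,\xi):\psi(z)=0,\ \xi\in\partial^c\psi(z)\}$$

is generated. Indeed, the map $c(z,s)=s$ generates the pairs $((z,0),(0,1))$. We add the vector $(0,1)$ to the vector $(\xi,-1)$ supplied by $\operatorname{span}\mathcal G(\psi)$ at $(z,0)$, and then eliminate $s$.

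By adding variables, regard $\mathcal G(f)$, the sets $\mathcal Z(h_i)$ and $\mathcal Z(g_j)$, and the graph of $\mathcal N_{\mathcal X}$ as sets over the $(x,a,v)$-space. Their union $\mathcal R$ is generated. If $\gamma\in M^1(x,a)$, then (1.1) and complementary slackness give

$$((x,a,f(x,a)),(0,\gamma,-1))\in\operatorname{span}\mathcal R.$$

Eliminating $x$ shows that $\mathcal K$ is generated. The same argument without $f$ and $v$ applies to $\mathcal A$. Both sets are orthogonal to curves by Theorem 2(i).

Finally, if $\gamma\in D^1(a)$, then $((a,V(a)),(\gamma,-1))\in\mathcal K$. Orthogonality to the curve $(a,V\circ a)$ gives (5.1). Orthogonality of $\mathcal A$ to the curve $a$ gives (5.2). ■

In particular, (5.1) holds for the quasinormal multipliers of [21] and also for the multipliers discarded there. We next obtain an integral envelope formula for nonconvex programs. Absolute continuity of the optimal value is part of the conclusion.

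**Corollary 2** *Assume (H1) or (H2). Let $a:[0,1]\to\mathbb R^n$ be absolutely continuous. Suppose that $v=V\circ a$ is finite, continuous and of bounded variation, and that $D^1(a(t))\ne\emptyset$ for all $t$. Then $v$ is absolutely continuous, and for every choice of $\gamma(t)\in D^1(a(t))$,*

$$V(a(1))-V(a(0))=\int_0^1\langle\gamma(t),a'(t)\rangle\,dt.$$

*Proof* Let $\tau$ be the inverse of the continuous, strictly increasing function

$$t\mapsto t+\operatorname{Var}(a;[0,t])+\operatorname{Var}(v;[0,t]).$$

The curves $\tilde a=a\circ\tau$ and $\tilde v=v\circ\tau$ are Lipschitz. The variation measures of $a$ and $v$ are the images under $\tau$ of $\|\tilde a'(s)\|\,ds$ and $|\tilde v'(s)|\,ds$.

Let $Z$ be a Borel null set. Since $a$ is absolutely continuous, $\tilde a'=0$ almost everywhere on $\tau^{-1}(Z)$. By (5.1) for $\tilde a$ and the nonemptiness of $D^1$, also $\tilde v'=0$ almost everywhere on this set. Thus the variation measure of $v$ vanishes on $Z$, and $v$ is absolutely continuous. Now integrate (5.1) for the curve $a$. ■

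**Theorem 4** *Assume (H1) or (H2), and assume (G).*

*(i) Suppose that (Q) holds at every $(x,a)$ with $x\in\mathcal S(a)$. Then for almost every $a$ with $V(a)<\infty$, the function $V$ is Lipschitz near $a$ and strictly differentiable at $a$, and*

$$D^1(a)=\{\nabla V(a)\},\qquad D^0(a)=\{0\}.$$

*(ii) Let $V$ be finite on an open set $O$, and let (N) hold at $(x,a)$ whenever $a\in O$ and $x\in\mathcal S(a)$. Then $D^1$ is a conservative field for $V$ on $O$, and $V$ is path differentiable there.*

*Proof* (i) The conditions defining $M^{\mu_0}$ describe a closed set of points $(x,a,\lambda,\mu,\gamma)$. Hence $\mathcal A$ and $\mathcal K$ are countable unions of compact sets. For each $i$, the set

$$\{a:(a,\gamma)\in\mathcal A\text{ for some }\gamma\text{ with }\gamma_i\ne0\}$$

is therefore Borel. By Theorem 3, it meets every line parallel to the $i$th axis in a null set. By Fubini's theorem it is null.

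Thus $D^0(a)=\{0\}$ for almost every $a$ with $V(a)<\infty$. By (1.2) and [17, Theorem 9.13], these points lie in the open set $O$ on which $V$ is locally Lipschitz.

Since $V$ is continuous on $O$, the graph of $D^1$ over $O$ is a countable union of compact sets. The supremum and infimum of $\gamma_i$ over $D^1(a)$ are thus Borel functions of $a\in O$. By (5.1), both equal $\partial V/\partial a_i$ almost everywhere on each segment in $O$ parallel to the $i$th axis. By Fubini's theorem, $D^1(a)$ is a singleton for almost every $a\in O$. Then so is $\partial V(a)$, and $V$ is strictly differentiable at $a$ by [17, Theorem 9.18].

(ii) Combine Proposition 1(ii) with (5.1), and use $\partial^cV\subset\operatorname{co}D^1$. ■

Under (H2) we can also bound the dimension of the exceptional sets and show that the value function remains in the class.

**Theorem 5** *Assume (H2).*

*(i) For $1\le l\le n$, the parameters $a$ at which the affine hull of $D^1(a)$ has dimension at least $l$ form a set of Hausdorff dimension at most $n-l$.*

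*(ii) The set $\{V(a):0\in\operatorname{co}D^1(a)\}$ has Hausdorff dimension zero.*

*(iii) Suppose that (G) holds, and that (Q) holds at every $(x,a)$ with $x\in\mathcal S(a)$. Then $V$ is smoothly generated on every open set on which it is locally Lipschitz.*

*Proof* If $\gamma,\gamma'\in D^1(a)$, then $((a,V(a)),(\gamma-\gamma',0))\in\operatorname{span}\mathcal K$. Eliminating $v$ and applying Theorem 2(ii) gives (i).

If $0\in\operatorname{co}D^1(a)$, then $((a,V(a)),(0,-1))\in\operatorname{span}\mathcal K$. Eliminating $a$ and applying Theorem 2(ii) with $N=l=1$ gives (ii).

In (iii), the estimate (1.2) gives $\mathcal G(V)\subset\mathcal K$. ■

**Corollary 3** *Let $f$ be smoothly generated, and let $\mathcal X$ be a nonempty compact smoothly generated set. Then $a\mapsto\min_{x\in\mathcal X}f(x,a)$ and $a\mapsto\max_{x\in\mathcal X}f(x,a)$ are smoothly generated.*

*Proof* With $p=q=0$, conditions (G) and (Q) hold trivially and $V$ is locally Lipschitz. Apply Theorem 5(iii) to $f$ and to $-f$, and use Proposition 4(iii) for the changes of sign. ■

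The corollary can be iterated. For example, if $F$ is $C^\infty$ and $X,Y,Z$ are nonempty compact semialgebraic sets, then

$$a\mapsto\min_{x\in X}\max_{y\in Y}\min_{z\in Z}F(x,y,z,a)$$

is path differentiable.

Our results also justify minimizing $V$ with arbitrarily selected multipliers.

**Corollary 4** *Assume (H2) and (G). Suppose that $V$ is finite and bounded below on $\mathbb R^n$, and that (N) holds at every $(x,a)$ with $x\in\mathcal S(a)$. Let*

$$a^{i+1}=a^i-\alpha_i\gamma^i,\qquad\gamma^i\in D^1(a^i),$$

*where $\alpha_i>0$, $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. If $\{a^i\}$ is bounded, then $V(a^i)$ converges and every accumulation point $\bar a$ satisfies $0\in\operatorname{co}D^1(\bar a)$.*

*Proof* The map $\Gamma=-\operatorname{co}D^1$ is locally bounded, with a closed graph and nonempty convex values. For such a map, [7, Theorem 3.2] gives the conclusion under two conditions. First, $V(\Gamma^{-1}(0))$ must have empty interior. This holds by Theorem 5(ii).

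Second, $V$ must be nonincreasing along the solutions of $z'\in\Gamma(z)$, and nonconstant along those starting outside $\Gamma^{-1}(0)$. This holds because (5.1) gives $(V\circ z)'=-\|z'\|^2$ almost everywhere. ■

Finally, the reduction used by Smale [18] extends (5.1) to infinitely many variables.

**Proposition 5** *Let $x$ range over a separable Hilbert space $H$, let $\mathcal X=H$, and let $f,h_i,g_j$ be $C^\infty$ on $H\times\mathbb R^n$. The part of $\mathcal K$ that comes from KKT triples $(x,\lambda,\mu)$ at which $\nabla^2_{xx}L$ is a Fredholm operator is generated. Hence (5.1), restricted to these triples, remains valid.*

*Proof* Fix an active set $J$. Put $w=(x,\lambda,\mu_J)$, $b=(a,v)$ and

$$\mathcal L(w,b)=f(x,a)-v+\lambda^Th(x,a)+\mu_J^Tg_J(x,a).$$

At a triple as in the statement with active set $J$, and with $v=f(x,a)$, we have $\mathcal L=0$ and $\nabla_w\mathcal L=0$. The operator $\nabla^2_{ww}\mathcal L$ is self-adjoint and Fredholm. Its kernel $K$ is therefore finite dimensional, and it is invertible on $K^\perp$.

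By the implicit function theorem, all nearby solutions of $\nabla_w\mathcal L=0$ have the form $w=u+\chi(u,b)$, with $u\in K$ and $\chi$ a $C^\infty$ map into $K^\perp$. Put $c(u,b)=\mathcal L(u+\chi(u,b),b)$. At every nearby KKT triple with active set $J$ and $v=f(x,a)$, we have

$$c=0,\qquad\nabla_uc=0,\qquad\nabla_bc=(\nabla_aL,-1).$$

By separability, countably many such neighborhoods suffice. ■

## 6 The sharp order of smoothness

Throughout this section $\mathcal X=\mathbb R^m$. Under MFCQ, the rank term in Theorem 1 lowers the order of smoothness that is needed.

**Theorem 6** *Let the data be of class $C^k_x$ with $k\ge\max\{1,m-p-1\}$, and assume (G). Let $V$ be finite on an open set $O$, and let MFCQ hold at every $x\in\mathcal S(a)$ for $a\in O$. Then $D^1$ is a conservative field for $V$ on $O$.*

*Proof* By Proposition 1(ii), it suffices to prove (5.1) along an absolutely continuous curve $a$ in $O$. We distinguish two kinds of solutions.

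Suppose first that the active set $J$ is nonempty. MFCQ implies that the vectors $\nabla_xh_i$, together with any one active $\nabla_xg_j$, are linearly independent. Thus $c=(f-v,h,g_J)$ satisfies $\operatorname{rank}\nabla_xc\ge p+1$. Apply Theorem 1 with $r=p+1$ and $b=(a,V\circ a)$, for each such $J$. Outside one null set of times, (5.1) then holds for all multipliers at all solutions of this kind.

Now let $t$ be an interior time at which $a$ and $V\circ a$ are differentiable. Suppose that no inequality is active at $x\in\mathcal S(a(t))$, and let $(\lambda,0)$ be its multiplier. The implicit function theorem gives a $C^1$ map $\xi$ with $\xi(a(t))=x$ and $\xi(a)\in\mathcal C(a)$ for $a$ near $a(t)$. Hence

$$V(a(s))\le(f+\lambda^Th)(\xi(a(s)),a(s))$$

for $s$ near $t$, with equality at $s=t$. The two sides have the same derivative at $t$. Since $\nabla_xL=0$, this derivative is $\langle\nabla_aL,a'(t)\rangle$. ■

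Below this order the chain rule can fail for the subdifferential itself. No tightening of the estimate (1.2) can then restore it.

**Theorem 7** *Let $m-p\ge3$. There is a problem $P(a)$ with $n=1$, $q=2$ and data of class $C^{m-p-2}$ that has the following properties.*

*(i) Condition (G) holds, and MFCQ holds at every feasible point.*

*(ii) On a set of parameters of positive measure, $V'(a)=0$ while $\partial V(a)$ contains $1$ or $-1$.*

*In particular, $V$ is not path differentiable.*

*Proof* Put $d=m-p-1\ge2$. Let $F\subset[0,1]$ be a compact nowhere dense set of positive measure. We construct a problem with $V=d_F$, using a function of Whitney's type [20].

*Step 1.* Choose $\theta$ with $2^{-d/(d-1)}<\theta<1/2$. The cube $[0,1]^d$ has level $0$. Each cube of level $i-1$ has $2^d$ children of level $i$, namely its corner subcubes of side $\theta^i$. Label the children by the digits $0,\dots,2^d-1$, and write $\delta(Q)$ for the label of $Q$.

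A cube $Q$ of level $i$ is determined by a sequence of digits $\delta_1,\dots,\delta_i$. Let $I_Q$ be the closed interval of length $2^{-di}$ with left endpoint $\sum_{l\le i}\delta_l2^{-dl}$.

For $Q$ of level $i\ge1$, let $Q^*$ be the open cube obtained by enlarging $Q$ by the margin $(1-2\theta)\theta^i$ on each side. The enlargement of a child of $Q$ lies in $Q^*$, and the enlarged cubes of any one level are disjoint.

Choose functions $\beta_Q$, all rescaled translates of one $C^\infty$ function with values in $[0,1]$. We require $\beta_Q$ to have support in $Q^*$ and to equal $1$ on the enlargement of $Q$ by the margin $(1-2\theta)\theta^{i+1}$.

Call $Q$ *good* if $I_Q\cap F\ne\emptyset$. Define

$$w=\sum_{i\ge1}2^{-di}\sum_{Q\text{ of level }i}\delta(Q)\beta_Q,\qquad\rho=\sum_{i\ge1}2^{-d(i-2)}\Big(1-\sum_{\text{good }Q\text{ of level }i}\beta_Q\Big).$$

The $i$th terms have $C^{d-1}$ norm $O((2^{-d}\theta^{1-d})^i)$, and $2^{-d}\theta^{1-d}<1$. Thus $w,\rho\in C^{d-1}(\mathbb R^d)$. Moreover $0\le w\le1$, and every term of $\rho$ is nonnegative.

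*Step 2.* We claim that

$$\rho(u)\ge d_F(w(u))\quad\text{for all }u\in\mathbb R^d.\tag{6.1}$$

If $u\in Q^*$, then $\beta_{Q'}(u)=1$ for every strict ancestor $Q'$ of $Q$ of positive level. Hence $w(u)$ lies in the interval attached to the parent of $Q$. If $Q$ is good, this interval meets $F$.

If $u$ lies in an enlarged good cube at every level, it follows that $w(u)\in F$, and (6.1) holds. Otherwise let $i$ be the first level at which it does not. Then $\rho(u)\ge2^{-d(i-2)}$, which proves (6.1) if $i\le2$. If $i\ge3$, then $u$ lies in an enlarged good cube of level $i-1$, so $d_F(w(u))\le2^{-d(i-2)}$. This proves (6.1).

The expansion of a point $a'\in F$ in base $2^d$ determines a nested sequence of good cubes. Their common point $u\in[0,1]^d$ satisfies

$$w(u)=a',\qquad\rho(u)=0.\tag{6.2}$$

*Step 3.* Let $\omega\ge0$ be a coercive $C^\infty$ function that vanishes on $[0,1]^d$. In the variables $x=(u,y,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^p$, consider

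$$\min\ y+\rho(u)+\omega(u)\qquad\text{s.t. } z=0,\quad w(u)-a\le y,\quad a-w(u)\le y.$$

Condition (G) holds, and the direction of increasing $y$ verifies MFCQ. By (6.1),

$$V(a)\ge\inf_u\{|w(u)-a|+d_F(w(u))\}\ge d_F(a).$$

The reverse inequality follows from (6.2). Hence $V=d_F$.

Every point of $F$ minimizes $V$, so $V'=0$ almost everywhere on $F$. Since $F$ is nowhere dense, each of its points is a limit of points near which $V$ is affine with slope $1$ or $-1$. This proves (ii). ■

Without a constraint qualification, the order $m$ in (H1) is also sharp for $m\ge2$. Take $d=m$ in the construction above, and minimize $\omega(x)$ subject to $w(x)=a$. The data are $C^{m-1}$. Every $a\in[0,1]$ equals $w(x)$ at the common point $x$ of a nested sequence of cubes. Each term of the series for $w$ is locally constant there, so $\nabla w(x)=0$. Also $\omega(x)=0$ and $\nabla\omega(x)=0$. Thus $V=0$ and $D^1(a)=\mathbb R$ throughout $[0,1]$, and (5.1) fails along $a(t)=t$.
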